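\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\V}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\1}{\mathbf{1}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}

\title{A short proof of the minimax lower bound for the\\
discretely observed stochastic heat equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joint estimation of the diffusivity and the volatility of the stochastic heat
equation is considered for observations on a grid with $N$ steps in time and
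$M$ steps in space. Hildebrandt and Trabs showed that consistency is impossible
if $M$ or $N$ stays bounded and that the rate $(M^3\wedge N^{3/2})^{-1/2}$ is
optimal up to a logarithm. We prove both statements by one elementary argument.
The singularity of the differentiated covariance function is cut off without
changing its values on the grid, and Bessel's inequality then bounds the Fisher
information. The resulting lower bound is non-asymptotic and has no logarithmic
loss. It applies to all estimators, not only to those based on time increments.
An estimator in closed form attains the rate.
\end{abstract}

\noindent\textbf{AMS subject classifications:} Primary 60H15, 62C20; secondary 62F12.\\
\textbf{Keywords:} Fisher information, infill asymptotics, minimax lower bound,
stochastic heat equation.

\section{Introduction}

Solutions of parabolic stochastic partial differential equations (SPDEs) are
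rougher in time than in space. The information in a discrete sample therefore
depends on the shape of the sampling grid as well as on its size. The basic
example is the stationary solution of
\begin{equation}\label{eq:SPDE}
dX_t(x)=\vt\,\partial_x^2X_t(x)\,dt+\sigma\,dW_t(x),\quad x\in[0,1],
\qquad X_t(0)=X_t(1)=0,
\end{equation}
with space-time white noise $dW$. The volatility $\sigma^2>0$ and the
diffusivity $\vt>0$ are to be estimated from the values of $X$ at $N+1$ times
and $M+1$ locations.

Inference for such equations was first developed for observed Fourier modes,
see Huebner and Rozovskii~\cite{HR}. For point observations, power variations
were analyzed by Cialenco and Huang~\cite{CH}, Bibinger and Trabs~\cite{BT} and
Chong~\cite{Chong}, among others. Hildebrandt and Trabs~\cite{HT} constructed a
joint estimator with rate $(M^3\wedge N^{3/2})^{-1/2}$. Their main lower bound
\cite[Theorem~5.1]{HT}, which is the subject of this note, states that this
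rate is optimal up to a logarithmic factor and that there is no consistent
estimator if $M\wedge N$ is bounded.

Their proof, the only one we know, consists of three separate arguments. For
$M\gtrsim\sqrt N$ they compute the Fisher information of sampled
Ornstein--Uhlenbeck modes. For $M=o(\sqrt N)$ they take a discrete sine
transform, pass to time increments and apply Whittle's formula to truncated
spectral densities, which have to be estimated in three frequency ranges. For
fixed $M$ they use a spectral criterion for the equivalence of Gaussian
measures. We replace all three by a single argument, which also gives more:
\begin{enumerate}[(i)]
\item The lower bound $(M^3\wedge N^{3/2})^{-1/2}$ holds for all $M,N\ge1$,
without a logarithm.
\item It holds for estimators that use the full sample, as conjectured in
\cite[Remark~5.2]{HT}.
\item The locations need not be rational, nor does the argument depend on equal
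spacing.
\end{enumerate}

From \cite{HT} we keep the reduction to the Fisher information along the curves
on which $\sigma^2/\vt$ or $\sigma^2/\sqrt\vt$ is constant. Our starting point
is that this information involves the derivative of the covariance function
with respect to the parameter only at pairs of grid points. Along the first
curve, the singular part of the derivative vanishes at equal times. Along the
second, it vanishes at equal locations. We may thus delete it within parabolic
distance $\eps\asymp N^{-1/2}$, respectively $\eps\asymp M^{-1}$, of the
diagonal. The remaining kernel is smooth. Applying the heat operator in both of
its variables gives a function whose squared $L^2$-norm bounds the Fisher
information, and this squared norm is $\O(\eps^{-3})$ by scaling.

The last step is an instance of a classical principle. Gaussian laws can be
compared by measuring the difference of their covariances in a tensor product
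of reproducing kernel Hilbert spaces (Parzen~\cite{Parzen}), and one is free to
choose an extension of this difference beyond the observed set
(Aronszajn~\cite{Aronszajn}, Ibragimov and Rozanov~\cite[Chapter~III]{IR}). The
closest work for SPDEs is by Altmeyer, Tiepner and Wahl~\cite{ATW}, who
determine the reproducing kernel Hilbert space of $X$ and deduce lower bounds
for local averages observed continuously in time. Related information bounds
are due to Pasemann and Rei\ss~\cite{PR} for noisy observations and to
Castruccio~\cite{Castruccio} for stationary fields with the same smoothness in
all directions. What we add is the choice of the extension. No result from
these works or from \cite{HT} is used in the proofs.

Section~\ref{sec:prop} states two facts about the covariance of $X$.
Section~\ref{sec:est} gives a matching upper bound, which serves only to show
sharpness. The main theorem is formulated in Section~\ref{sec:lower}. All
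proofs are in Section~\ref{sec:proofs}, where Sections~\ref{sec:proofLower}
and~\ref{sec:proofProp} make up the complete proof of the main theorem.

\section{Properties of the solution process}\label{sec:prop}

Let $e_\ell(x)=\sqrt2\sin(\pi\ell x)$ and $\lambda_\ell=\pi^2\vt\ell^2$. The
stationary solution of \eqref{eq:SPDE} is the centered Gaussian field with
\begin{align}
\Cov(X_t(x),X_s(y))
&=\sigma^2\sum_{\ell\ge1}\frac{\e^{-\lambda_\ell|t-s|}}{2\lambda_\ell}
  e_\ell(x)e_\ell(y)\label{eq:cov}\\
&=\frac{\sigma^2}{2\vt}\Big(R\big(\vt(t-s),x+y\big)-R\big(\vt(t-s),x-y\big)\Big),
\label{eq:covR}
\end{align}
where we used $e_\ell(x)e_\ell(y)=\cos(\pi\ell(x-y))-\cos(\pi\ell(x+y))$ and set
\begin{equation}\label{eq:R}
R(t,x):=\frac{|t|}{2}+\sum_{\ell\ge1}
\frac{1-\e^{-\pi^2\ell^2|t|}\cos(\pi\ell x)}{\pi^2\ell^2},\qquad(t,x)\in\R^2.
\end{equation}
The terms that do not depend on $x$ cancel in \eqref{eq:covR}. The function $R$
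is even and $2$-periodic in $x$, and it is smooth, meaning $C^\infty$, on
$\{t\ne0\}$.

We write $\P_\eta$ for the law of $X$ with parameter $\eta=(\sigma^2,\vt)$. For
a fixed $b\in[0,1/2)$ and $M,N\ge1$, the observations are
\begin{equation}\label{eq:obs}
X_{t_i}(y_k),\qquad t_i=i\Delta,\quad y_k=b+k\delta,
\qquad 0\le i\le N,\quad 0\le k\le M,
\end{equation}
with $\Delta=1/N$ and $\delta=(1-2b)/M$. If $b=0$, we discard the boundary
values, which are zero. The constants in $\lesssim$, $\asymp$ and $\O$ do not
depend on $M$ and $N$, and they are uniform for $\eta$ in compact subsets of
$(0,\infty)^2$.

Call $f\colon\R^2\to\R$ \emph{homogeneous} if it is smooth off the origin and
$f(r^2t,rx)=rf(t,x)$ for all $r>0$. Differentiating this identity and rescaling
to the compact set $\{\rho=1\}$ gives
\begin{equation}\label{eq:hom}
|\partial_t^p\partial_x^qf|\lesssim\rho^{1-2p-q},
\qquad\text{where}\quad\rho(t,x):=\sqrt{|t|}+|x|.
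\end{equation}
The singularity of $R$ is of this type.

\begin{prop}\label{prop:split}
On $\R\times(-2,2)$ we have $R=S+B$, where $B$ is smooth and $S$ is
homogeneous, even in $x$, and satisfies
\begin{equation}\label{eq:axes}
S(0,x)=|x|/2,\qquad S(t,0)=\sqrt{|t|/\pi}.
\end{equation}
\end{prop}

The second fact spares us the inversion of the covariance matrix. Let
$D=\R\times[0,1]$ and $L=\partial_t-\vt\partial_x^2$. For a function on $D^2$,
let $L_1$ and $L_2$ denote $L$ acting on the first and on the second argument.
The Frobenius norm is denoted by $\|\cdot\|_F$.

\begin{prop}\label{prop:bessel}
The covariance matrix $\Sigma$ of $X$ at distinct points
$z_1,\dots,z_n\in\R\times(0,1)$ is invertible. Moreover, let $K(t,x;s,y)$ be a
smooth function on $D^2$ with compact support that vanishes whenever $x$ or $y$
lies in $\{0,1\}$. Then the matrix $A=(K(z_i;z_j))_{i,j\le n}$ satisfies
\[
\|\Sigma^{-1/2}A\,\Sigma^{-1/2}\|_F\le\sigma^{-2}\,\|L_1L_2K\|_{L^2(D^2)}.
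\]
\end{prop}

\section{Parameter estimation}\label{sec:est}

The rate $(M^3\wedge N^{3/2})^{-1/2}$ is attained in \cite[Proposition~4.5]{HT}
by a least squares estimator. For equation \eqref{eq:SPDE},
Proposition~\ref{prop:split} leads to an explicit alternative. It combines
temporal and spatial variations as in \cite{CH}, a coarser grid with parabolic
proportions as in \cite{HT}, and second order increments as in Istas and
Lang~\cite{IL}.

Put $\eps=\delta\vee\sqrt\Delta$. Choose a multiple $h\in[\eps,2\eps]$ of
$\delta$ and a multiple $\tau\in[\eps^2,2\eps^2]$ of $\Delta$. Fix
$b'\in(b,1/2)$ and let $\mathcal G$ be the set of points of
$\tau\Z\times(b+h\Z)$ in $[0,1-\tau]\times[b',1-b']$. For small $\eps$, the
statistics
\begin{align*}
V_{\mathrm t}&:=\frac1{|\mathcal G|\sqrt\tau}\sum_{(t,x)\in\mathcal G}
  \big(X_{t+\tau}(x)-X_t(x)\big)^2,\\
V_{\mathrm{sp}}&:=\frac1{|\mathcal G|\,h}\sum_{(t,x)\in\mathcal G}
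  \big(X_t(x+h)-2X_t(x)+X_t(x-h)\big)^2
\end{align*}
are functions of the data \eqref{eq:obs}. They estimate $\sigma^2/\sqrt{\pi\vt}$
and $\sigma^2/\vt$, respectively.

\begin{prop}\label{prop:upper}
The estimator
$\hat\eta:=\big(\pi V_{\mathrm t}^2/V_{\mathrm{sp}},\,
\pi V_{\mathrm t}^2/V_{\mathrm{sp}}^2\big)$ satisfies
\[
\|\hat\eta-\eta\|=\O_P\big((M^3\wedge N^{3/2})^{-1/2}\big),
\qquad M\wedge N\to\infty,
\]
uniformly for $\eta$ in compact subsets of $(0,\infty)^2$.
\end{prop}

\section{Lower bounds}\label{sec:lower}

The main theorem says that this rate cannot be improved, whatever the relation
between $M$ and $N$.

\begin{thm}\label{thm:main}
Let $b\in[0,1/2)$ and let $H\subset(0,\infty)^2$ be open and non-empty.
\begin{enumerate}[(i)]
\item Along any sequence of grids with $M\wedge N$ bounded, no estimator of
$\eta$ is consistent at every point of $H$.
\item There is $c>0$ such that, for all $M,N\ge1$,
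\[
\inf_{\hat\eta}\,\sup_{\eta\in H}\,
\P_\eta\Big(\|\hat\eta-\eta\|>\frac{c}{\sqrt{M^3\wedge N^{3/2}}}\Big)\ge\frac14,
\]
where $\hat\eta$ ranges over all estimators based on the observations
\eqref{eq:obs}.
\end{enumerate}
\end{thm}

\begin{rem}
In \cite[Theorem~5.1]{HT}, where the diffusivity is called $\vt_2$, the margin
$b$ is rational. Part (ii) is stated there asymptotically, for estimators based
on the increments $X_{t_{i+1}}(y_k)-X_{t_i}(y_k)$, with the rate $N^{-3/4}$ if
$M\gtrsim\sqrt N$ and $(M^3\log(N/M^2))^{-1/2}$ if $M=o(\sqrt N)$. Both rates
are eventually at most $(M^3\wedge N^{3/2})^{-1/2}$, so
Theorem~\ref{thm:main} contains that result.
\end{rem}

The theorem follows by Le Cam's two-point method, cf.~\cite[Chapter~2]{Tsybakov},
from the next bound. In each case the bound depends on only one of the two
sampling frequencies.

\begin{prop}\label{prop:fisher}
Fix $a>0$, $\gamma\in\{0,1/2\}$ and a compact interval $I\subset(0,\infty)$. In
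the submodel $\sigma^2=a\vt^{1-\gamma}$, $\vt\in I$, the Fisher information
$J(\vt)$ of the observations \eqref{eq:obs} satisfies
\[
\sup_{\vt\in I}J(\vt)\lesssim m_\gamma,
\qquad\text{where}\quad m_0:=N^{3/2},\quad m_{1/2}:=M^3.
\]
\end{prop}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proofs of the lower bounds}\label{sec:proofLower}

We first bound the Fisher information and then deduce the theorem.

\begin{proof}[Proof of Proposition~\ref{prop:fisher}]
The data have law $\mathcal N(0,\Sigma)$, where $\Sigma$ is invertible by
Proposition~\ref{prop:bessel} and smooth in $\vt$. With
$\Sigma'=d\Sigma/d\vt$, the usual formula for Gaussian vectors reads
\begin{equation}\label{eq:J}
J(\vt)=\tfrac12\|\Sigma^{-1/2}\Sigma'\,\Sigma^{-1/2}\|_F^2.
\end{equation}

\emph{Step 1.} We differentiate the covariance. For $f\in\{R,S,B\}$ let
\[
\dot f(t,x):=\frac{d}{dr}\Big|_{r=1}r^{-\gamma}f(rt,x)
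=t\,\partial_tf(t,x)-\gamma f(t,x),
\]
where $t\,\partial_tf$ is read as $0$ at $t=0$. Since
$\sigma^2/\vt=a\vt^{-\gamma}$, formula \eqref{eq:covR} shows that the entries
of $\Sigma'$ are
\begin{equation}\label{eq:deriv}
\frac{\sigma^2}{2\vt^2}\Big(\dot R\big(\vt(t_i-t_j),y_k+y_l\big)
-\dot R\big(\vt(t_i-t_j),y_k-y_l\big)\Big).
\end{equation}
By Proposition~\ref{prop:split}, $\dot R=\dot S+\dot B$ on $\R\times(-2,2)$,
with $\dot S$ homogeneous and $\dot B$ smooth. The point of the two submodels
is that, by \eqref{eq:axes},
\begin{equation}\label{eq:vanish}
\dot S(0,\cdot)\equiv0\quad\text{if }\gamma=0,\qquad\qquad
\dot S(\cdot,0)\equiv0\quad\text{if }\gamma=1/2.
\end{equation}

\emph{Step 2.} We remove the singularity. If $\gamma=0$, let
$\eps=1\wedge\sqrt{\vt\Delta}$. If $\gamma=1/2$, let $\eps=\delta$ for $b=0$
and $\eps=\delta\wedge2b$ for $b>0$. In all cases $\eps\le1$ and
$\eps^{-3}\lesssim m_\gamma$. Fix an even function $\chi\in C_c^\infty((-1,1))$
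with $\chi=1$ on $[-1/2,1/2]$ and put
$\chi_\eps(t,x)=\chi(t/\eps^2)\chi(x/\eps)$. Define
\[
Q:=\dot R-\chi_\eps\dot S=\dot B+(1-\chi_\eps)\dot S
\qquad\text{on }\R\times[-1,1]
\]
and extend $Q$ to be $2$-periodic in $x$. Then $Q$ is even in $x$. It is smooth
on $\R^2$, because it equals $\dot B$ near the origin and $\dot R$ near the
lines $x=\pm1$.

Replacing $\dot R$ by $Q$ does not change \eqref{eq:deriv}. To see this, let
$t=\vt(t_i-t_j)$ and let $x\in[-1,1]$ be congruent to $y_k\pm y_l$ modulo $2$.
If $\gamma=0$, then $t=0$ or $|t|\ge\eps^2$. If $\gamma=1/2$, then $x=0$ or
$|x|\ge\eps$, because $y_k-y_l\in\delta\Z\cap[-1,1]$, while $y_k+y_l$ lies in
$M^{-1}\Z$ for $b=0$ and in $[2b,2-2b]$ for $b>0$. By \eqref{eq:vanish}, one of
$\dot S(t,x)$ and $\chi_\eps(t,x)$ is zero in each case.

Fix $\zeta\in C_c^\infty((-1,2))$ with $\zeta=1$ on $[0,1]$. We have shown that
$\Sigma'$ is the matrix of grid values of the smooth, compactly supported kernel
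\[
K(t,x;s,y):=\frac{\sigma^2}{2\vt^2}\,\zeta(t)\zeta(s)
\Big(Q\big(\vt(t-s),x+y\big)-Q\big(\vt(t-s),x-y\big)\Big)
\]
on $D^2$. As $Q$ is even and $2$-periodic in its second argument, $K$ vanishes
if $x$ or $y$ lies in $\{0,1\}$. Hence \eqref{eq:J} and
Proposition~\ref{prop:bessel} give $J(\vt)\lesssim\|L_1L_2K\|^2_{L^2(D^2)}$.

\emph{Step 3.} We estimate this norm. The function $1-\chi_\eps$ vanishes for
$\rho<\eps/2$ and equals $1$ for $\rho>2\eps$, so that
$|\partial_t^p\partial_x^q(1-\chi_\eps)|\lesssim\rho^{-2p-q}\1_{\{\rho\ge\eps/2\}}$.
For $2p+q\le4$, the product rule and \eqref{eq:hom} yield
\begin{equation}\label{eq:Qbound}
|\partial_t^p\partial_x^qQ|\lesssim1+\rho^{1-2p-q}\1_{\{\rho\ge\eps/2\}}
\lesssim(\eps+\rho)^{-3}\qquad\text{on }[-3\vt,3\vt]\times[-1,1].
\end{equation}
Now $L_1L_2K$ is a linear combination of these derivatives, evaluated at
$(\vt(t-s),x\pm y)$, with bounded coefficients that vanish unless
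$s,t\in[-1,2]$. Integrating first over $(t,x)$ and using periodicity, we obtain
\[
J(\vt)\lesssim\int_{\R^2}\frac{dt\,dx}{(\eps+\sqrt{|t|}+|x|)^6}
=\frac1{\eps^3}\int_{\R^2}\frac{dt\,dx}{(1+\sqrt{|t|}+|x|)^6}
\lesssim m_\gamma.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\eta_*=(\sigma_*^2,\vt_*)\in H$ and consider the curves
$\eta_\gamma(\vt)=\big(\sigma_*^2(\vt/\vt_*)^{1-\gamma},\vt\big)$,
$\gamma\in\{0,1/2\}$. By Proposition~\ref{prop:fisher} we can choose $c>0$,
independent of $M$ and $N$, so small that for $\vt\in[\vt_*,\vt_*+3c]$ both
curves stay in $H$ and satisfy $J(\vt)\le m_\gamma/(3c)^2$. Put
$d=c/\sqrt{m_\gamma}\le c$ and $\eta'=\eta_\gamma(\vt_*+3d)$.

For an event $E$ determined by the data, the derivative of
$\vt\mapsto\P_{\eta_\gamma(\vt)}(E)$ is the covariance of $\1_E$ and the score.
By the Cauchy--Schwarz inequality its modulus is at most $\frac12\sqrt{J(\vt)}$,
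so $|\P_{\eta_*}(E)-\P_{\eta'}(E)|\le1/2$. Given an estimator $\hat\eta$, take
$E=\{\|\hat\eta-\eta_*\|\le d\}$. Since $\|\eta'-\eta_*\|\ge3d$,
\begin{equation}\label{eq:twopoint}
\P_{\eta_*}(\|\hat\eta-\eta_*\|>d)+\P_{\eta'}(\|\hat\eta-\eta'\|>d)
\ge1-\P_{\eta_*}(E)+\P_{\eta'}(E)\ge\tfrac12.
\end{equation}
Choosing the $\gamma$ with the smaller $m_\gamma$ proves (ii).

If $M\wedge N$ is bounded, then for one of the two values of $\gamma$ the
number $m_\gamma$ is constant along a subsequence. Along it, $d$ and $\eta'$
are constant too, and \eqref{eq:twopoint} shows that consistency fails at
$\eta_*$ or at $\eta'$. This proves (i).
\end{proof}

\begin{rem}
Step~2 uses only the separation of the design points. The proof therefore gives
$J\lesssim\Delta^{-3/2}$ for $\gamma=0$ on any finite design in $[0,1]\times(0,1)$
whose distinct times are at least $\Delta\le1$ apart. It gives
$J\lesssim\delta^{-3}$ for $\gamma=1/2$ if the distinct locations are at least
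$\delta$ away from each other and from $\{0,1\}$.

On a time interval $[0,T]$ with $T\ge1$, both bounds hold with an additional
factor $T$. Indeed, replacing $Q(t,x)$ by $Q(t,x)-Q(t,1)$ leaves $K$ unchanged.
By \eqref{eq:R}, this difference and its derivatives decay exponentially in
$|t|$, so they are $\O((\eps+\rho)^{-3})$ on all of $\R\times[-1,1]$ for
$2p+q\le4$. It remains to take $\zeta\in C_c^\infty((-1,T+1))$ with $\zeta=1$
on $[0,T]$ and $|\zeta|,|\zeta'|\le2$.
\end{rem}

\subsection{Proofs for Section~\ref{sec:prop}}\label{sec:proofProp}

\begin{proof}[Proof of Proposition~\ref{prop:split}]
Let $G_u(x)=(4\pi u)^{-1/2}\e^{-x^2/(4u)}$, $u>0$, be the heat kernel. The
cosine series of a parabola and Poisson summation give, for $|x|<2$ and $t>0$,
\[
R(0,x)=\frac{|x|}2-\frac{x^2}4,\qquad
\partial_tR(t,x)=\frac12+\sum_{\ell\ge1}\e^{-\pi^2\ell^2t}\cos(\pi\ell x)
=\sum_{n\in\Z}G_t(x+2n).
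\]
Since $R$ is continuous and even in $t$, we get $R=S+B$ with
\[
S(t,x):=\frac{|x|}2+\int_0^{|t|}G_u(x)\,du,\qquad
B(t,x):=-\frac{x^2}4+\sum_{n\ne0}\int_0^{|t|}G_u(x+2n)\,du.
\]
The scaling and the symmetry of $S$, as well as \eqref{eq:axes}, can be read off
this formula. For $x\ne0$ we have
$|\partial_u^p\partial_x^qG_u(x)|\lesssim|x|^{-1-2p-q}\e^{-x^2/(8u)}$. Thus all
derivatives of $\int_0^{|t|}G_u(x)\,du$ tend to zero as $t\to0$, locally
uniformly in $x\ne0$, and this integral is smooth on $\{x\ne0\}$. By the same
bound, the series for $B$ converges locally uniformly with all derivatives on
$\R\times(-2,2)$. So $B$ is smooth, and $S$ is smooth on $\{x\ne0\}$. Finally,
$S=R-B$ is smooth near every point $(t,0)$ with $t\ne0$, because $R$ is.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bessel}]
For $z=(t,x)\in D$ consider the Green function
\[
g_z(s,y):=\1_{\{s<t\}}\sum_{\ell\ge1}\e^{-\lambda_\ell(t-s)}e_\ell(x)e_\ell(y).
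\]
The series converges in $L^2(D)$, and \eqref{eq:cov} says that $\Sigma$ is the
Gram matrix of $\sigma g_{z_1},\dots,\sigma g_{z_n}$.

Let $\phi$ be smooth on $D$, compactly supported and zero on $\R\times\{0,1\}$,
with sine coefficients $\phi_\ell(s)=\int_0^1\phi(s,y)e_\ell(y)\,dy$. Two
integrations by parts show that $\phi_\ell=\O(\ell^{-2})$ and that $L\phi$ has
the coefficients $\phi_\ell'+\lambda_\ell\phi_\ell$. Therefore
\begin{equation}\label{eq:green}
\langle g_z,L\phi\rangle
=\sum_{\ell\ge1}e_\ell(x)\int_{-\infty}^t
\frac{d}{ds}\Big(\e^{-\lambda_\ell(t-s)}\phi_\ell(s)\Big)ds
=\sum_{\ell\ge1}\phi_\ell(t)e_\ell(x)=\phi(z).
\end{equation}
Taking $\phi$ non-zero at exactly one of the $z_i$ shows that the $g_{z_i}$ are
linearly independent. Hence $\Sigma$ is invertible, and the functions
$f_i=\sigma\sum_j(\Sigma^{-1/2})_{ij}\,g_{z_j}$ are orthonormal in $L^2(D)$.
Applying \eqref{eq:green} in each argument of $K$ gives
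$A_{ij}=\langle g_{z_i}\otimes g_{z_j},L_1L_2K\rangle$, that is,
\[
\sigma^2\big(\Sigma^{-1/2}A\,\Sigma^{-1/2}\big)_{ij}
=\langle f_i\otimes f_j,L_1L_2K\rangle.
\]
The claim is Bessel's inequality for the orthonormal system
$(f_i\otimes f_j)_{i,j}$ in $L^2(D^2)$.
\end{proof}

\subsection{Proof for the estimator}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Here $\eps=\delta\vee\sqrt\Delta\to0$ and
$|\mathcal G|\asymp\eps^{-3}\asymp M^3\wedge N^{3/2}$. Let $\Lambda_{\mathrm t}$
be the second central difference of $S$ in time with step $\vt\tau$, and let
$-\Lambda_{\mathrm{sp}}$ be the fourth central difference of $S$ in space with
step $h$. For $\nu\in\{\mathrm t,\mathrm{sp}\}$, formula \eqref{eq:covR} shows
that the increments in $V_\nu$ at $(t,x),(s,y)\in\mathcal G$ have covariance
\[
\frac{\sigma^2}{2\vt}\,\Lambda_\nu\big(\vt(t-s),x-y\big)+\O(\eps^4).
\]
The remainder consists of the corresponding differences of $B$ on
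$\R\times[-1,1]$ and of $R$ on $\R\times[b',2-b']$, where these functions are
smooth. By \eqref{eq:axes}, $\Lambda_{\mathrm t}(0,0)=2\sqrt{\vt\tau/\pi}$ and
$\Lambda_{\mathrm{sp}}(0,0)=2h$, whence
\[
\E V_{\mathrm t}=\frac{\sigma^2}{\sqrt{\pi\vt}}+\O(\eps^3),\qquad
\E V_{\mathrm{sp}}=\frac{\sigma^2}{\vt}+\O(\eps^3).
\]
Next, $|\Lambda_\nu|\lesssim\eps^4(\eps+\rho)^{-3}$. For $\rho\ge C\eps$ with
$C$ large, this follows from the mean value theorem and \eqref{eq:hom} with
$2p+q=4$. For $\rho<C\eps$ it follows from $|S|\lesssim\rho$. Since
$\Cov(Y^2,Z^2)=2\,\Cov(Y,Z)^2$ for centered, jointly Gaussian $Y$ and $Z$, we get
\[
\V(V_\nu)\lesssim\frac1{|\mathcal G|}\sum_{i,k\in\Z}
\big(1+\sqrt{|i|}+|k|\big)^{-6}\lesssim\eps^3.
\]
By Chebyshev's inequality,
$(V_{\mathrm t},V_{\mathrm{sp}})=(\sigma^2/\sqrt{\pi\vt},\,\sigma^2/\vt)+\O_P(\eps^{3/2})$.
The map $(u,v)\mapsto(\pi u^2/v,\pi u^2/v^2)$ is smooth on $(0,\infty)^2$ and
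sends this limit to $\eta$, which proves the claim.
\end{proof}

\end{document}
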